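# Defending a Planar City from Long-Range Multi-Drone Attacks: Polylogarithmic Guarantees with an Enlarged Fleet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mutzari et al. model a multi-drone attack on a city as a sequential Stackelberg security game on a graph. Their guarantee requires the valuable neighborhoods to be more than one battery charge apart. We give polynomial-time algorithms for every connected planar city with $m$ nodes, with no bound on battery, payload, degree or target values. The algorithms use more drones than the defense they are compared with.

Against $A$ attack drones, a deterministic defense with $O(AD)$ drones loses $O(\log m)$ times the optimal worst-case loss of $D$ drones. This holds even if the attacker sees all of our drones, while the $D$ drones stay hidden and learn her whole plan at take-off. Against an attacker who sees the defense, the factor $A$ is necessary, and at this fleet size so is the logarithm. If she does not see the defense and each defense drone can destroy at most $Q$ attack drones, then $(2+\epsilon)QD$ drones achieve the factor $O_\epsilon(\log^2 m)$ in expectation, for every $A$. The bounds extend to the Stackelberg equilibrium loss when rewards and penalties are proportional up to a bounded factor.

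## 1. Introduction

A city that buys interceptor drones has to decide how many it needs, where to station them, and how to fly them once an attack begins. Mutzari et al. [1] formalize these decisions as a sequential Stackelberg security game (SSG). Attack drones with limited battery and payload traverse a graph, and each is tracked after its first strike. Equally fast defense drones try to intercept them.

Their S2D2 algorithm divides the city into neighborhoods and solves a small game in each. Its guarantee assumes a *$\delta$-coarsening*. One requirement is that any node of a neighborhood with reward above $\delta$ be farther than the battery capacity $B$ from all nodes outside that neighborhood. Once $B$ reaches the diameter of the city, no neighborhood can contain such a node. The reported running time also grows exponentially with $B$. Long-range drones thus defeat both the analysis and the algorithm. An attacker who observes the defense drones is left in [1] for future work.

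We address both issues for planar cities. The defender does not need the city to come with separated neighborhoods, because a constant number of drones per base can enforce a separation against one attack drone. The resulting pursuit can be compared directly with that of a defender who knows the attack in advance.

### 1.1. Related Work

Computing a Strong Stackelberg Equilibrium (SSE) against several attack resources is NP-hard even without movement [2]. Sequential attacks are studied in [3], path-choosing players on layered graphs in [4], and moving patrols on a line in [5]. Attackers who observe a patroller appear in [6, 7], where the goal is to detect a single attack. We know of no earlier polynomial-time algorithm with a polylogarithmic ratio for the game of [1], even with additional drones.

Our pursuit builds on the Cops and Robbers literature. Guarding a shortest path is due to Aigner and Fromme [8], and the use of three cops to deny entry to one appears in [9]. Recursive separation of planar graphs by tree paths goes back to [10, 11], and separators built from shortest paths to many centers appear in [12]. Bonato et al. [13] show that $12\sqrt m$ cops capture a robber on a planar graph $G$ in $O(\mathrm{rad}(G)\log m)$ rounds. A bound on time is not enough here, since the damage done per step varies across the city. Randomized pursuit by guessing and restarting is used in [14].

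Comparing an augmented online algorithm with a clairvoyant one is standard in scheduling [15]. Our placement algorithms use the reweighting method of [16] and the greedy selection of centers of [17].

### 1.2. Contributions

All upper bounds concern connected planar cities.

1. **Pursuit.** For any set of bases, a constant number of drones per base catch a tracked attack drone within $O(\log m)$ *dashes*. A dash is a single node, or a walk that, flown in a suitable direction, even a clairvoyant defender could not intercept from those bases (Theorem 1).
2. **The game of [1].** A deterministic defense with $O(AD)$ drones, computable in polynomial time, loses $O(\log m)$ times the optimum of $D$ clairvoyant drones. The attacker may see everything (Theorem 2).
3. **Large swarms.** Suppose that each defense drone can destroy at most $Q$ attack drones and is invisible to the attacker. Then $(2+\epsilon)QD$ drones achieve the ratio $O_\epsilon(\log^2m)$ in expectation (Theorem 3). For single-use interceptors, roughly doubling the fleet suffices at every swarm size.
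4. **The cost of being seen.** Against an attacker who sees the defense, both factors in Theorem 2 are necessary, even when the benchmark is not clairvoyant (Theorem 4).

We also determine the value of the game on a uniform grid up to a logarithm, for long-range drones and a stated range of fleet sizes. It grows as $A^{3/2}$ (Corollary 1).

### 1.3. Organization

Section 2 outlines the approach and Section 3 defines the game. Section 4 presents the algorithms, and Section 5 analyzes them. Section 6 contains the lower bounds and the grid. Section 7 discusses limitations, and Section 8 concludes.

## 2. Birdseye View

- **Fences.** A planar graph can be halved recursively by separators that use a constant number of shortest paths from each base. Three drones per path keep an attack drone off such a separator.
- **Pursuit of one drone.** One squad holds the current fence while a second returns home and sets up the next. The attack drone completes only a constant number of dashes in that time.
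- **Placement.** We choose bases so that no dash is valuable, apart from some targets that we give up or protect with parked drones. If this fails, there is an attack that also hurts the clairvoyant defender.

## 3. Sequential SSGs

The city is a connected planar graph $G=(V,E)$ with $m\ge3$ nodes and shortest-path distance $d$. We write $\mathrm{Ball}(v,r)=\{u:d(u,v)\le r\}$. The length of a walk is its number of edges.

Destroying a node $v$ gives the attacker a reward $R^a(v)\geq 0$ and costs the defender an integer *loss* $L(v)\ge0$. Each node counts once. The attacker has $A$ drones, each able to strike $P$ times. We may assume $P\le m$.

All drones are placed at time $1$. At each of the times $2,\dots,B$ they simultaneously move along an edge or hover. An attack drone that shares a node with a defense drone is destroyed, and surviving attack drones may then strike their current nodes. The defender tracks each attack drone from its first strike onward. Its move to time $t+1$ may depend on everything it has observed up to time $t$. (In [1] strategies are written as functions of the time and the current state. We allow memory.)

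We distinguish two attackers.

- A *blind* attacker, as in [1], knows the defender's mixed strategy and fixes a *plan*, consisting of a flight and strike times for each drone.
- An *informed* attacker also sees the defender's placement before choosing her own, and sees all current positions before each move.

We also consider a *capacity* $1\le Q\le A$. If $Q<A$, each defense drone chooses which attack drones at its node to destroy, and can destroy at most $Q$ in total. The value $Q=A$ denotes the original game.

**Definition 1 (Benchmarks).** $\mathrm{OPT}_Q(D)$ is the least worst-case expected loss that $D$ drones can guarantee against a blind attacker. The *clairvoyant value* $\Lambda_Q(D)$ is defined in the same way, except that the defender is told the entire plan immediately after its random placement.

**Lemma 1.** $\Lambda_Q(D)\le\mathrm{OPT}_Q(D)$. If $cR^a\le L\le\kappa cR^a$ for some $c>0$, then $\mathrm{OPT}_Q(D)$ is at most $\kappa$ times the defender's loss in an SSE with $D$ drones.

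*Proof.* The clairvoyant defender can ignore what it is told. For the second claim, let $(\mathbf x,s)$ be an SSE, and let $u^a$ denote the attacker's expected reward. For any plan $s'$,
$$\mathrm{loss}(\mathbf x,s')\le\kappa c\,u^a(\mathbf x,s')\le\kappa c\,u^a(\mathbf x,s)\le\kappa\,\mathrm{loss}(\mathbf x,s).\qquad\square$$

We use four known results.

- **(F1)** [18] Let $T$ be a rooted spanning tree of $G$. One can compute in polynomial time a tree $\mathcal T$ with fewer than $2m$ vertices, each carrying a *bag* of nodes, with three properties. Each edge of $G$ lies in a bag. The bags containing any given node form a nonempty subtree. Each bag is the union of three paths of $T$ ending at the root. (Triangulate $G$, join faces that share an edge outside $T$, and take the paths from the corners of each face.)
- **(F2)** [19] Given polynomially bounded nonnegative integer prizes on nodes, a node $z$ and a budget $r$, a polynomial-time *orienteering* algorithm returns a walk from $z$ of length at most $r$. Its nodes hold at least a quarter of the largest prize held by any such walk.
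- **(F3)** [20, Theorem 2 and its algorithmic form] There is a constant $c_0$ with the following property. If a family of balls in a planar graph has at most $\nu$ pairwise disjoint members, then a set of at most $c_0\nu$ nodes meeting all the balls can be found in polynomial time.
- **(F4)** [21, Corollary 1.10] There is an integer $\beta\geq1$ with the following property. For every $x>0$, the nodes of a planar graph can be 3-colored so that any monochromatic set connected by hops of distance at most $x$ has diameter at most $\beta x$.

Diameters are measured in $G$. Throughout, $k=\lceil\log_2(2m)\rceil$. Polynomial time means polynomial in $m$, $A$, $D$ and the bit length of the other inputs, both for the placement and for each move.

## 4. The Defense Algorithms

### 4.1. Fencing the Graph

Fix a nonempty set $S\subseteq V$ of *bases*, and let $\rho(v)=d(v,S)$. Give each non-base node a parent whose $\rho$-value is smaller by one. This defines a spanning forest with one tree $F_s$ per base $s$. A *ray* from $s$ is a path $\pi=(\pi_0=s,\dots,\pi_\ell)$ in $F_s$, so that $\rho(\pi_j)=j$.

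Extend the forest to a spanning tree $T$, root it arbitrarily, and apply (F1). A *region* is a nonempty subtree $U$ of $\mathcal T$ with at most two neighbors outside $U$. Its *interior* $I(U)$ consists of the nodes of $G$ all of whose bags belong to $U$.

**Lemma 2.** For each region $U$ one can compute a *fence* $\Phi(U)\subseteq V$ and a collection of *child* regions, each of size at most $|U|/2$, such that:

1. $\Phi(U)$ is contained in a union of rays, at most 13 from each base.
2. Each node of $I(U)\setminus\Phi(U)$ is in the interior of a child.
3. For each child $U'$, every edge leaving $I(U')$ ends in $\Phi(U)$.

*Proof.* Let $f$ be a centroid of $U$. If $U$ has two outside neighbors $p,p'$, let $g\in U$ be the common vertex of the three paths between $p,p',f$. Otherwise let $g=f$. The children are the components of $U-\{f,g\}$. Each has size at most $|U|/2$ and at most one outside neighbor other than $g$, so each is a region.

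Let $\Phi(U)$ be the union of the bags of $f$, $g$ and the outside neighbors of $U$. It consists of at most 12 paths to the root of $T$. Each such path that meets $F_s$ does so in a subpath ending at the node $t_s$ of $F_s$ nearest the root. The subpath is covered by the rays to its two ends. The ray to $t_s$ is shared, which proves (1).

The bags of a node in $I(U)\setminus\Phi(U)$ form a subtree of $U-\{f,g\}$, which proves (2).

For (3), let $v\in I(U')$ be adjacent to $v'\notin I(U')$. Then $v'$ shares a bag of $U'$ with $v$, and also lies in a bag outside $U'$. Hence it lies in the bag of an outside neighbor of $U'$. That bag is part of $\Phi(U)$. $\square$

### 4.2. Single-Attacker Solution

**Definition 2 (Dash).** A *dash* is a walk of length $\ell\le B-1$ such that $\ell=0$, or $\ell<\rho(v)$ for one of its end nodes $v$.

In the second case, no drone starting at a base can intercept the walk when it is flown toward $v$. An interceptor could follow the rest of the walk and reach $v$ in $\ell$ steps.

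**Theorem 1.** Suppose an attack drone is tracked from time $t_0$, when the pursuers are at their bases. Let $X$ be the set of nodes it visits from $t_0$ until it first meets a pursuer at a later time, or until its flight ends. There are polynomial-time strategies with the following guarantees.

(a) With 78 pursuers per base, a deterministic strategy ensures that $X$ is covered by $4k$ dashes, however the attack drone moves.

(b) With one pursuer per base, a randomized strategy ensures, for every flight fixed in advance, that the expected number of dashes needed to cover $X$ is at most $78(4k+3)$.

*Proof.* Let $a_t$ be the position of the attack drone. For the analysis, extend its flight forever by hovering. Any portion of the extended flight traverses at most $B-1$ edges.

*Squads.* A *squad* has 39 drones per base, three for each ray of a fence. Unneeded drones stay at the base. The whole squad has one integer *height* $h\ge-1$. The drones of a ray $\pi=(\pi_0,\dots,\pi_\ell)$ occupy $\pi_{h-1},\pi_h,\pi_{h+1}$, with indices truncated to $[0,\ell]$. The height may change by at most one per step. At height $-1$ all drones are at their bases, and the squad can switch to another fence.

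The squad is *locked* at time $t$ if $h_t=\rho(a_{t-1})$. Since $\rho$ changes by at most one per step, a locked squad can remain locked. If it is locked at time $t$ and $a_t$ lies on one of its rays, then $a_t$ has index $\rho(a_t)\in\{h_t-1,h_t,h_t+1\}$ on that ray, so a meeting occurs.

*Rising.* Starting from $h_\sigma=-1$, set $h_{t+1}=\min\{h_t+1,\rho(a_t)\}$ until the first time $\tau>\sigma$ at which the squad is locked. For $\sigma<t<\tau$ we have
$$h_t=t-\sigma-1<\rho(a_{t-1}).$$
Thus $\tau$ is finite. Also $h_t\le\rho(a_t)$, so the moves are legal. If $\tau\ge\sigma+2$, taking $t=\tau-1$ shows that the flight during $[\sigma,\tau-2]$ is a dash.

*Descending.* Suppose $h_\tau\le j:=\rho(a_{\tau-1})$. Lowering the height by one per step brings the squad home by time $\tau+j+1$. The interval $[\tau-1,\tau+j]$ contains $j+2$ times. The flight during the first $j$ of them is a dash starting at $a_{\tau-1}$, or is empty. The other two positions are dashes of length zero. So three dashes cover this interval.

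*Part (a).* We use two squads. Put $\sigma_1=t_0$, let $\tau_i$ be the time at which a rise begun at $\sigma_i$ locks, and put $\sigma_{i+1}=\tau_i+\rho(a_{\tau_i-1})+1$. These times depend only on the flight. By the preceding paragraphs, four dashes cover each interval $[\sigma_i,\sigma_{i+1}-1]$. It remains to force a meeting by time $\tau_k$.

Both squads first rise on $\Phi(U_1)$, where $U_1=\mathcal T$ and $I(U_1)=V$. Until a meeting occurs, we maintain the following at time $\tau_i$: both squads are locked, one of them is on $\Phi(U_i)$, and $a_{\tau_i}\in I(U_i)$.

If there has been no meeting, then $a_{\tau_i}\notin\Phi(U_i)$. By Lemma 2(2), $a_{\tau_i}$ lies in the interior of a child $U_{i+1}$. One squad remains locked on $\Phi(U_i)$. The other descends, and rises on $\Phi(U_{i+1})$ from time $\sigma_{i+1}$. By Lemma 2(3), the attack drone cannot leave $I(U_{i+1})$ in the meantime without a meeting. This restores the invariant at $\tau_{i+1}$.

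Regions halve in size and $|U_1|<2^k$, so $U_{k+1}$ cannot exist. Hence a meeting occurs by time $\tau_k$.

*Part (b).* We proceed in epochs. At the start of an epoch, draw a fresh uniform index from $\{1,\dots,78\}$. Simulate strategy (a) from scratch, and let the real drone of each base copy the simulated drone of that base with the drawn index.

Let $\theta$ be the first simulated meeting after the start of the epoch. Rising, descending and remaining locked all preserve $h_t\le\rho(a_{t-1})$. So both squads can descend from time $\theta$ and be home at time $\theta+\rho(a_{\theta-1})+1$, when the next epoch starts. Each epoch is covered by $4k+3$ dashes.

For a fixed flight, the simulation and the epoch boundaries do not depend on the drawn indices. Each simulated meeting is therefore a real meeting with probability at least $1/78$, independently across epochs. The expected number of epochs is at most 78. $\square$

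Each interval $[\sigma_i,\sigma_{i+1}-1]$ lasts at most $2\max_v\rho(v)+2$ steps. Thus, in the classical game on a connected planar graph, $78j$ cops capture a robber in $O((\mathrm{rad}_j+1)\log m)$ rounds, where $\mathrm{rad}_j$ is the $j$-center radius. For comparison, $j$ cops need at least $\mathrm{rad}_j$ rounds [13].

### 4.3. Multi-Drone Solution

Both placement algorithms take a guess $w>0$ for the acceptable loss per attack drone. Put
$$\min\{AP,\lfloor PL(v)/w\rfloor\}$$
*tokens* on each node $v$, and call $v$ *critical* if it has $AP$ tokens. At most $AP$ nodes are struck. So, provided that no critical node is struck,
$$\text{loss}\le Aw+\frac wP\cdot\#\{\text{tokens on struck nodes}\}.\tag{1}$$

A *bundle* $Z$ consists of $P$ tokens, a center $z$ and an integer radius $0\le r\le B-1$, such that some walk of length at most $r$ with an end at $z$ visits all these tokens. We write $\mathrm{Ball}(Z)=\mathrm{Ball}(z,r)$.

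To *extract* at $(z,r)$, run (F2) from $z$ with budget $r$, using the unused tokens as prizes. If the returned walk holds at least $P$ of them, make $P$ of them a bundle and mark them used. If extraction fails, every walk from $z$ of length at most $r$ holds fewer than $4P$ unused tokens.

Each algorithm is run for $w=2^j/A$, $j=0,1,\dots$, until it accepts.

**Algorithm 1 (original game, informed attacker).** Start with weights $\omega\equiv1$ on $V$. Repeat the following $\lfloor8D\log_2m\rfloor+1$ times, and reject if no repetition accepts.

1. Put $y=D\omega/\omega(V)$. Let $r(v)$ be the least integer $r\geq0$ with $y(\mathrm{Ball}(v,r))>1/4$.
2. Mark all tokens unused. Extract at pairs $(z,\min\{r(z),B\}-1)$ with $r(z)\ge1$, until there are $A$ bundles or extraction fails at every such pair.
3. If there are $A$ bundles, multiply each $\omega(v)$ by $1+n_v/A$, where $n_v$ counts the bundles whose balls contain $v$.
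4. Otherwise accept, and use (F3) to find a set $S$ meeting every $\mathrm{Ball}(v,r(v))$.

*Defense.* Keep one stationary drone at each base. Station $A$ teams as in Theorem 1(a), and assign a new team to each attack drone at its first strike.

For the second algorithm, fix $0<\epsilon\le1$ and put
$$\gamma=3\beta+4,\quad K=2\gamma,\quad q=\lceil\log_2\gamma\rceil,\quad \eta=\frac\epsilon4,\quad n=\left\lfloor\frac{QD}{(1-\eta)A}\right\rfloor,\quad W=\frac{12qw}\eta .$$

**Algorithm 2 (capacity $Q$, blind attacker).**

1. Let $C$ be the set of critical nodes, and discard their tokens.
2. For $r=0,1,\dots,\min\{B-1,2m\}$ in order, extract bundles of radius $r$ until extraction fails at every center.
3. Call a bundle with center $z$ and radius $r$ *dense* if its *enlarged ball* $\mathrm{Ball}(z,Kr)$ contains the balls of at least $A$ bundles. Call the other bundles *sparse*, and let $M$ be their number.
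4. Scan the dense bundles by nondecreasing radius. Select one if its enlarged ball is disjoint from those already selected. Let $S$ be the set of selected centers.
5. Accept if $|C|\le n$, $|S|\le n$ and $M<6qA(n+1)$.

*Defense.* There are three kinds of drones. None needs to destroy more than one attack drone.

- *Guards.* Keep $A$ drones on each critical node. They destroy any attack drone that appears there.
- *Pursuers.* Station $A$ teams as in Theorem 1(b), and assign a new team to each attack drone at its first strike. If $Q<A$, a team engages only its own attack drone.
- *Parked drones*, used only if $n\ge1$. Let $\mu(v)$ be $w/P$ times the number of tokens of sparse bundles at $v$. If $\mu(v)\ge W$, park $\lfloor\mu(v)/W\rfloor$ drones at $v$. Group the other nodes into *lots* $Y$ with $W\le\mu(Y)<2W$, leaving a remainder of total $\mu$-value below $W$. Independently for each lot, park one drone at $v\in Y$ with probability $\mu(v)/\mu(Y)$. Parked drones engage any attack drone at their node that the guards and pursuers leave alive.

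## 5. Theoretical Analysis: Approximating the Clairvoyant Defender

Let $y^*(v)$ be the expected number of drones that an optimal clairvoyant defender places at $v$, so that $y^*(V)=D$.

**Lemma 3.** If $Z_1,\dots,Z_A$ are bundles with disjoint token sets, then
$$\min\Big\{\sum_iy^*(\mathrm{Ball}(Z_i)),\;Q\,y^*\Big(\bigcup_i\mathrm{Ball}(Z_i)\Big)\Big\}\ge A-\frac{\Lambda_Q(D)}w .$$

*Proof.* Let attack drone $i$ fly the walk of $Z_i$ toward its center, starting at time 1, and strike the at most $P$ nodes that hold its tokens. If the walk has length $\ell$, this is finished at time $\ell+1\le B$. A defense drone that stops it at time $t\le\ell+1$ started within distance $(t-1)+(\ell+1-t)=\ell$ of the center, hence in $\mathrm{Ball}(Z_i)$.

Each term of the minimum therefore bounds the expected number of drones stopped. Since the token sets are disjoint, the loss is at least $w$ times the number of drones that finish. The expected loss of the optimal clairvoyant defender is at most $\Lambda_Q(D)$, and the inequality follows. $\square$

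### 5.1. The Original Game

**Lemma 4.** If $\Lambda_A(D)\le Aw/2$, then Algorithm 1 accepts.

*Proof.* Every extracted bundle has $y(\mathrm{Ball}(Z))\le1/4$. So an update multiplies $\omega(V)$ by at most $1+1/(4D)$.

Let $\Psi=\sum_vy^*(v)\log_2\omega(v)$, which is initially zero. Since $\log_2(1+x)\ge x$ on $[0,1]$, Lemma 3 shows that an update raises $\Psi$ by at least $\sum_vy^*(v)n_v/A\ge1/2$. After $t$ updates,
$$\frac t2\le\Psi\le D\log_2\omega(V)\le D\log_2m+\frac{t\log_2e}4\le D\log_2m+\frac{3t}8 .$$
Thus $t\le8D\log_2m$, and some repetition accepts. $\square$

**Theorem 2.** In the original game on a connected planar city, Algorithm 1 computes in polynomial time a deterministic defense with $O(AD)$ drones. Its loss against any attacker, blind or informed, is at most
$$(64k+8)\,\Lambda_A(D)=O(\log m)\,\Lambda_A(D).$$

*Proof.* Consider the accepting repetition. Each $\mathrm{Ball}(v,r(v))$ has $y$-mass above $1/4$, so fewer than $4D$ of these balls are pairwise disjoint. Hence $|S|\le4c_0D$, and the fleet has $(78A+1)|S|=O(AD)$ drones. Also $\rho(v)\le r(v)$ for every $v$.

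At most $(A-1)P$ tokens are used, so a critical node $v$ still has at least $P$ unused tokens. If $r(v)\ge1$, extraction at $v$ would succeed. Thus $r(v)=0$ and $v$ is a base. Bases are never struck, so (1) applies.

Every dash other than a single base has an end $z$ such that its length is less than $\rho(z)\le r(z)$. Extraction failed at $z$, so the dash holds fewer than $4P$ unused tokens. By Theorem 1(a), each attack drone strikes nodes holding at most $16kP$ unused tokens. Adding the used tokens, (1) bounds the loss by $(16k+2)Aw$.

If the first guess $w=1/A$ is accepted, every node of positive loss is critical and the loss is zero. Otherwise $w/2$ was rejected, and Lemma 4 gives $Aw<4\Lambda_A(D)$. This proves the bound. Since $\Lambda_A(D)\le\sum_vL(v)$, only polynomially many guesses are tried, and each takes polynomial time. $\square$

### 5.2. Bounded Capacity

We first record three properties of Algorithm 2.

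- **(P1)** A walk of length $\ell\le B-1$ holds fewer than $4P$ undiscarded tokens outside the bundles of radius at most $\ell$. This follows from the failure of extraction in Step 2. For $\ell>2m$, note that a walk of length at most $2m$ visits every node.
- **(P2)** Every bundle of radius zero is sparse, because a noncritical node has fewer than $AP$ tokens.
- **(P3)** The tokens of a dense bundle of radius $r$ lie within distance $(2K+1)r$ of $S$. Indeed, its enlarged ball meets that of a selected bundle of radius at most $r$.

**Lemma 5.** If $\Lambda_Q(D)\le\eta Aw$, then Algorithm 2 accepts.

*Proof.* Call a set of nodes *crowded* if it contains the balls of $A$ bundles with disjoint token sets. By Lemma 3, a crowded set has $y^*$-mass at least $(1-\eta)A/Q$. So at most $n$ crowded sets are pairwise disjoint.

Each critical node is crowded by itself, since its original tokens form $A$ bundles of radius zero. The selected enlarged balls are crowded and disjoint. Thus $|C|,|S|\le n$.

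To bound $M$, give a sparse bundle class $0$ if its radius is zero, and class $j\ge1$ if its radius lies in $[2^{j-1},2^j)$. Keep only the bundles whose class has the most common residue modulo $q$. In each remaining class $j\ge1$, apply (F4) with $x=3\cdot2^j$ and keep the bundles whose centers have the most common color. At least $M/(3q)$ bundles are kept.

A *cluster* is a set of kept bundles whose balls have a connected intersection graph. We claim that if its largest class is $j$, the union of its balls has diameter at most $\gamma2^j$. For $j=0$ the union is a single node.

For $j\ge1$, deleting the bundles of class $j$ leaves clusters with classes at most $j-q$. By induction their unions have diameter at most $\gamma2^{j-q}\le2^j$. Two balls of class $j$ that meet each other, or meet the same smaller cluster, have centers within distance $3\cdot2^j$. The centers of class $j$ are therefore connected by such hops. They are monochromatic, so their diameter is at most $3\beta2^j$. Every node of the union is within $2\cdot2^j$ of one of these centers. This gives diameter at most $(3\beta+4)2^j$, as claimed.

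Consequently, all balls of a cluster lie in the enlarged ball of a member of largest radius. That member is sparse, so the cluster has fewer than $A$ bundles.

Combine the maximal clusters into groups of between $A$ and $2A-1$ bundles, with fewer than $A$ bundles left over. The groups give pairwise disjoint crowded sets, so there are at most $n$ groups. Hence $M/(3q)<2A(n+1)$. $\square$

**Lemma 6.** Suppose Algorithm 2 accepts. Against any plan, the expected total $\mu$-value of the struck nodes is at most $5AW$.

*Proof.* If $n=0$, then $\mu(V)=Mw<6qAw\le5AW$.

Suppose $n\ge1$. Credit each attack drone that is destroyed only by parked drones to one of those that destroy it. There are at most $A$ credits. If a node with $\mu(v)\ge W$ is struck, each of its $\lfloor\mu(v)/W\rfloor\ge\mu(v)/(2W)$ parked drones has received a credit.

Now consider a lot $Y$, and fix all randomness except the position of its drone. Let $Y'$ be the set of nodes of $Y$ that would be struck if this drone were absent. Let $p$ be the probability that the drone receives a credit. If it receives none, the play is the same as in its absence, so it cannot be parked in $Y'$. Hence $p\ge\mu(Y')/\mu(Y)$. The expected $\mu$-value struck in $Y$ is therefore at most
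$$\mu(Y')+p\,\mu(Y)\le2p\,\mu(Y)\le4Wp .$$
Summing over lots and over nodes with $\mu(v)\ge W$ gives at most $4W$ times the expected number of credits. The remainder adds less than $W$. $\square$

Call an undiscarded token *open* if it is not in a sparse bundle.

**Lemma 7.** If $S\ne\emptyset$, each dash holds at most $4P(2K+1)k$ open tokens.

*Proof.* For a dash of length zero, use (P1) and (P2). Otherwise, list its nodes as $x_1,\dots,x_{\ell+1}$ with $\rho(x_{\ell+1})>\ell$. Then $\rho(x_i)\ge i$ for all $i$, and $\ell+1<m$.

The indices fall into at most $k$ ranges $[2^j,2^{j+1})$. Cut each range into at most $2K+1$ pieces of at most $\lceil2^j/(2K+1)\rceil$ consecutive indices. A piece is a walk of length $\ell'<2^j/(2K+1)$, and its nodes satisfy $\rho\ge2^j>(2K+1)\ell'$. By (P3), it holds no token of a dense bundle of radius at most $\ell'$. By (P1), it holds fewer than $4P$ open tokens. $\square$

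**Theorem 3.** Let $1\le Q\le A$ and $0<\epsilon\le1$. In the game with capacity $Q$ on a connected planar city, Algorithm 2 computes in polynomial time a randomized defense with at most $(2+\epsilon)QD$ drones. Its expected loss against any blind attacker is
$$O\big(\epsilon^{-1}\log^2m+\epsilon^{-2}\big)\,\Lambda_Q(D).$$

*Proof.* There are at most $An$ guards and $An$ pursuers. If $n\ge1$, then $M<12qAn$, so there are at most $Mw/W\le\eta An$ parked drones. The total is at most
$$(2+\eta)An\le\frac{2+\eta}{1-\eta}QD\le(2+\epsilon)QD .$$

Critical nodes are never struck, so (1) applies. If $S=\emptyset$, there are no dense bundles, and by (P1) an entire flight holds fewer than $4P$ open tokens. Otherwise, apply Theorem 1(b) and Lemma 7 to the planned flight of each attack drone. Earlier destruction by a drone outside its team only removes strikes. Together with Lemma 6, the expected loss is at most
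$$Aw+5AW+78(4k+3)\cdot4(2K+1)k\cdot Aw=O(\log^2m+\epsilon^{-1})\,Aw .$$

If $w=1/A$, the loss is zero as before. Otherwise $w/2$ was rejected, and Lemma 5 gives $Aw<2\Lambda_Q(D)/\eta$. There are polynomially many guesses, and each extracts at most $Am$ bundles. $\square$

By Lemma 1, both theorems hold with $\mathrm{OPT}$ in place of $\Lambda$. They also hold with the SSE loss as benchmark, at an additional factor $\kappa$, which is $1$ in zero-sum games.

## 6. Lower Bounds and a Case Study

### 6.1. Lower Bounds

**Theorem 4.** The following hold in the original game.

(a) For all $A\geq1$ and $B\ge2$ there is a planar city with $m=O(AB)$ and $P=B$ in which $\mathrm{OPT}_A(2)\le13A^2$. In this city, an informed attacker inflicts a loss of at least $\lfloor B/2\rfloor$ on every defense with fewer than $A/2$ drones.

(b) For all $b,H\ge2$ there is a planar city with $m=O(b^H)$, $A=1$ and $B=P=H$ in which $\mathrm{OPT}_1(5)\le(b+2)^2+2$. In this city, an informed attacker inflicts a loss of $H$ on every defense with fewer than $b$ drones.

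For fixed $A$, part (a) shows that a fleet factor below $A/4$ forces a loss ratio linear in $m$. Part (b) shows that, already for $A=1$, every constant fleet factor forces the ratio $\Omega(\log m)$. Both parts apply to randomized defenses.

*Proof.* (a) Take a hub at depth 0 with $A$ arms. Each arm has a node at depth 1 adjacent to the hub, $B$ targets at depth 2, and a path with nodes at depths $3,\dots,B+2$. Each target is adjacent to the nodes at depths 1 and 3 of its arm, which we call *gates*. Targets have loss 1 and all other nodes have loss 0.

The $2A$ gates are within distance 6 of each other. Against a blind attacker, divide time into blocks of six steps. In each block, one drone sits at an independent uniformly random gate while the other travels to the gate for the next block.

An attack drone is destroyed with probability at least $1/(2A)$ in each block in which it plans to visit a gate. So it makes at most $12A$ gate visits in expectation. It must visit a gate between any two distinct targets, so it strikes at most $12A+1\le13A$ targets in expectation.

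Now let the attacker be informed, and let there be fewer than $A/2$ defense drones. More than $A/2$ arms are initially free of them, and she places a drone at depth 3 in each such arm. In one of these arms, let $f(t)$ be the largest depth of a defense drone at time $t$, or 0 if there is none. Then $f$ changes by at most one per step.

If $f(t)=0$ and her drone is at depth 3, it moves to a fresh target and strikes. Otherwise it moves to depth $\max\{3,f(t)+2\}$. These moves are legal: in particular, a drone on a target at time $t$ has $f(t)\le1$ and returns to depth 3. Its depth at time $t+1$ is at least $f(t)+2>f(t+1)$, so it is never caught.

Whenever $f(t)=0$, the drone is at depth 2 or 3, and it strikes at time $t$ or $t+1$. At every time, one of the chosen arms has $f(t)=0$. Hence there are at least $\lfloor B/2\rfloor$ strikes on distinct targets.

(b) Take a complete $b$-ary tree of height $H$ with loss 1 at each node. Join a new hub to every tree node by a path of length two, and give the new nodes loss 0. The graph is planar because trees are outerplanar.

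Against a blind attacker, keep one drone at the hub and let four others take turns. At each time $t\ge t_0$, one of them leaves the hub for a uniformly random tree node within distance 2 of $a_t$ in the graph without the hub. It arrives at time $t+2$ and is back at time $t+4$. There are at most $(b+2)^2$ choices, and the attack drone cannot pass through the hub. So each planned strike on a tree node from time $t_0+2$ on is intercepted with probability at least $(b+2)^{-2}$, independently. This gives the bound on $\mathrm{OPT}_1(5)$.

An informed attacker starts at an unoccupied child of the root. The closed neighborhoods of the children of her current node meet only in that node, which holds no defense drone. Against fewer than $b$ drones, one of these neighborhoods is free, and she moves to its child. She thus strikes one node at each of the depths $1,\dots,H$. $\square$

**Example 1 (The factor 2).** Take a wheel with $N$ rim nodes of loss 1 and a hub of loss $N^2$. Let $A=D=1$ and $B=P=N$. A clairvoyant drone at the hub catches the attacker at time 2, so $\Lambda_1(1)\le1$.

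Fix an ordinary one-drone defense, and consider the plan that circles the rim, striking every node. Suppose that for some $t$, with probability at least $1/(2N)$, the attacker has survived all earlier steps and the defender is off the hub at time $t$. Diverting to the hub at that time yields at least $N/2$. If there is no such $t$, the attacker completes the rim with probability at least $1/2$. Hence $\mathrm{OPT}_1(1)\ge N/2$, and the constant 2 in Theorem 3 cannot be lowered.

**Example 2 (Planarity).** On the complete graph with unit losses, $A=1$ and $B=P=m$, we again have $\Lambda_1(1)\le1$. Let the attacker strike the nodes in random order. In each of the first $m/2$ steps, $D'$ drones intercept her with probability at most $2D'/m$. The loss is therefore $\Omega(m/D')$ for $D'\le m/4$. So Theorems 2 and 3 fail on general graphs.

### 6.2. Case Study: A Uniform Grid

**Corollary 1.** Consider the original game on the $N\times N$ grid with unit losses, $m=N^2$ and $B,P\ge N$. If $81A\le D\le m/(81A)$, then
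$$\Omega\big(A^{3/2}\sqrt{m/D}\big)\le\Lambda_A(D)\le\mathrm{OPT}_A(D)\le O\big(A^{3/2}\sqrt{m/D}\,\log m\big).$$

*Proof.* For the upper bound, spread at most $D/(78A)$ bases evenly, so that $\rho=O(\sqrt{Am/D})$ everywhere. Use $A$ teams from Theorem 1(a). Each dash has $O(\sqrt{Am/D})$ nodes.

For the lower bound, let $\ell=\lfloor\frac19\sqrt{Am/D}\rfloor$, so that $A\le\ell\le N/3$. The grid contains at least $m/(36\ell^2)\ge2D/A$ disjoint squares of side $3\ell$. One of them initially holds at most $A/2$ defense drones in expectation.

Let the attack drones fly side by side along $A$ columns of its central $\ell\times\ell$ square, striking at every step. Only defense drones starting in the large square can reach them during this flight. The positions of two different attack drones at times $t\le t'\le\ell$ are more than $t'-t$ apart, so each defense drone stops at most one. The expected loss is at least $A\ell/2$. $\square$

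On this city, our pursuit is within $O(\log m)$ of optimal with no additional drones. The attack that proves the lower bound concentrates all its drones in one place. Under a $\delta$-coarsening, by contrast, the analysis of [1] has the attacker disperse them.

## 7. Discussion

**Coarsening.** Our regions overlap at many scales and are chosen in response to the attack. This is why nothing has to be assumed about the distances between valuable targets.

**Attacker adaptivity.** Theorems 2 and 4 answer, for planar cities, the question from [1] about an attacker who sees the defense. Enlarging the fleet by a factor of order $A$ limits her advantage to a logarithm. A fleet factor below $A/4$ can leave her an advantage linear in the size of the city.

**Fleet size.** We do not obtain a polylogarithmic ratio with exactly $D$ drones on all planar cities. Example 1 rules this out for the benchmark $\Lambda$, but not for $\mathrm{OPT}$. For a blind attacker and unlimited capacity, we also do not know whether the fleet factor $A$ can be avoided.

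**Small payloads.** In the original game, parking the drones at an optimal clairvoyant placement loses at most $P\Lambda_A(D)$ against a blind attacker. To see this, split her targets into $P$ sets of size at most $A$, each of which she could have struck at time 1. Our ratios improve on this only when $P$ exceeds them. The constants are large, and we have run no experiments.

**General-sum games.** Our bounds on worst-case loss require no knowledge of the attacker's rewards. When rewards and losses are unrelated, an SSE may do much better by steering her toward cheap targets. We claim no approximation of the SSE in that case.

## 8. Conclusions

On connected planar cities, tracking an attack drone is nearly as effective as knowing its route: a constant number of drones per base catch it within logarithmically many dashes. Combined with a suitable placement, this gives polynomial-time defenses for arbitrary battery and payload. With $O(AD)$ drones the loss ratio is $O(\log m)$, and both factors are necessary against an informed attacker. With single-use interceptors and a blind attacker, $(2+\epsilon)D$ drones give an expected ratio of $O_\epsilon(\log^2m)$ at every swarm size.
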